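\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}

\title{When GELU Is Not a Smooth ReLU: Slope Variation and a Generalization Dichotomy for Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a smooth rectifier is sharpened by the reparameterization
\[
\phi_\lambda(z)=\phi(\lambda z)/\lambda,\qquad \lambda\to\infty,
\]
it converges uniformly to ReLU. Eight of the nine coordinates of its integral signature converge to those of ReLU, while the slope variation $\TV(\phi')$ does not move. We ask whether the test error of the trained network converges as well. We answer this for two-layer networks with a fixed, small output layer, trained by gradient flow from Gaussian initialization on $n$ samples of the XOR Gaussian mixture in dimension $d\ge n^4$. ReLU, and every sufficiently sharp nondecreasing rectifier, reaches vanishing test error. Every sharp non-monotone rectifier also fits the data, but its test error converges to an explicit constant. This constant does not depend on how shallow the dip is, and it approaches $1/2$ as the signal weakens. GELU, Swish, Mish and TeLU have such a plateau at every $\lambda\ge1$, including their standard forms. Thus ReLU learns this task from a number of samples independent of $d$, while GELU, trained identically, remains near chance with $d^{1/4}$ samples. The value $\TV(\phi')=1$ guarantees the behavior of ReLU in the sharp limit, and no larger bound does.
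\end{abstract}

\section{Introduction}\label{sec:intro}

Smooth rectifiers have replaced ReLU in much of deep learning. GELU \cite{gelu}, Swish \cite{swish}, Mish \cite{mish} and TeLU \cite{telu} share its tails and differ from it only by a bounded function. Since weights grow without bound when a classifier is trained to convergence, it is tempting to expect that this difference is eventually forgotten.

\medskip\noindent\textbf{A coordinate that does not converge.}
Mali, Hall, Williams and Richards \cite{mali} describe an activation by the signature
\[
\mathcal S_\sigma(\phi)=\big(m_1,g_1,g_2,m_2,\eta,\alpha_+,\alpha_-,\TV(\phi'),C(\phi)\big).
\]
In their closure theorem the Gaussian coordinates pass to the limit, whereas $\TV(\phi')$ is only lower semicontinuous. Their affine laws show that a strict drop occurs for ordinary activations. Along the family $\phi_\lambda$, the slope variation of GELU stays at about $1.52$, although the limit ReLU has slope variation $1$. Part of the excess comes from the small dip to the left of the origin. This suggests a question: \emph{can slope variation that disappears in the limit change what a network learns?}

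\medskip\noindent\textbf{Recruitment and freezing.}
It can decide between vanishing error and near-chance error. On XOR data, a neuron becomes useful by specializing to one of the two clusters of its class. At initialization it is active on about half of each, with a relative imbalance of order $n^{-1/2}$. A ReLU neuron amplifies this imbalance by recruiting inactive samples, which drift across the kink under very weak forces. A dip of any fixed relative depth stops that drift forever. The neuron then memorizes the samples it started with and never specializes.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Feature learning below the noise level:} ReLU and sharp monotone rectifiers learn XOR, even when the signal in each inner product between samples is an arbitrarily small fixed fraction of its noise (Theorem~\ref{thm:learn}).
\item \textbf{An exact plateau:} We compute the limiting test error of non-monotone rectifiers (Theorem~\ref{thm:plateau}).
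\item \textbf{Dichotomy:} Sharpening recovers the test error of ReLU if and only if $\phi$ is nondecreasing (Theorem~\ref{thm:dichotomy}). The exact threshold for a guarantee in terms of slope variation is $1$ (Corollary~\ref{cor:tv}).
\item \textbf{Sample-size separation:} A dimension-free sample suffices for ReLU where $d^{1/4}$ samples do not suffice for standard GELU, Swish, Mish or TeLU (Corollary~\ref{cor:samples}).
\end{enumerate}

\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} fixes the model and derives the equations of motion. Sections~\ref{sec:mono} and~\ref{sec:dip} treat monotone and non-monotone activations. Section~\ref{sec:class} combines the two and places the standard examples. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rectifiers and Their Sharpening}

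We recall the signature from \cite{mali}. For $Z\sim\mathcal N(0,\sigma^2)$, its Gaussian coordinates are $m_k=\E\phi(Z)^k$, $g_k=(\E\phi'(Z)^k)^{1/k}$ and $\eta=\E Z\phi(Z)$. The tail slopes are $\alpha_\pm=\lim_{z\to\pm\infty}\phi(z)/z$. When these equal $(1,0)$, the last coordinate is $C(\phi)=\sup_z|\int_0^z(\phi(t)-t_+)\,dt|$, where $t_+=\max(t,0)$.

\begin{definition}[Smooth rectifiers]
The class $\mathcal R$ consists of all $\phi\in C^1(\mathbb R)$ with $(\alpha_+,\alpha_-)=(1,0)$, $\TV(\phi')<\infty$ and $C(\phi)<\infty$. For $\lambda\ge1$ we put $\phi_\lambda(z)=\phi(\lambda z)/\lambda$.
\end{definition}

\begin{lemma}[Sharpening]\label{lem:sharp}
Let $\phi\in\mathcal R$. Then $\phi'(-\infty)=0$ and $\phi'(+\infty)=1$, and there is $\Lambda\ge1$ such that for all $\lambda\ge1$,
\[
|\phi_\lambda'|\le\Lambda,\qquad |\phi_\lambda(z)-z_+|\le\Lambda/\lambda,\qquad \phi_\lambda'\ge\tfrac12\ \text{ on }[\Lambda/\lambda,\infty).
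\]
Moreover $\TV(\phi_\lambda')=\TV(\phi')$, and the other eight coordinates of $\mathcal S_\sigma(\phi_\lambda)$ converge to those of ReLU as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Having bounded variation, $\phi'$ is bounded and has limits at $\pm\infty$, which must be $\alpha_\pm$. The function $\phi(z)-z_+$ is Lipschitz, and its integrals over unit intervals are at most $2C(\phi)$ in modulus. It is therefore bounded. The rest follows from $\phi_\lambda'(z)=\phi'(\lambda z)$, from $C(\phi_\lambda)=C(\phi)/\lambda^2$, and from dominated convergence.
\end{proof}

\subsection{Data, Network and Training}

\begin{definition}[XOR mixture]
Fix a signal level $\theta>0$ and put $\rho=\theta/\sqrt d$. Let $\mu_+,\mu_-\in\mathbb R^d$ be orthogonal with $|\mu_\pm|^2=\rho$. An example with label $y$ is
\[
x=v\mu_y+\xi,\qquad \xi\sim\mathcal N(0,I_d/d),
\]
where $y,v$ are uniform signs and $y,v,\xi$ are independent. The training set $x_i=v_i\mu_{y_i}+\xi_i$, $i\le n$, has $n/4$ independent points from each of the four clusters. We write $I_y=\{i:y_i=y\}$.
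\end{definition}

We order each class at random. Thus $(v_i)_{i\in I_y}$ is a uniform balanced sign vector, independent of the noise. The Bayes error tends to zero with $d$, since $d|\mu_\pm|^2\to\infty$.

\begin{definition}[Training]
Let $\psi$ be ReLU, or $\phi_\lambda$ with $\phi\in\mathcal R$ and $\lambda\ge1$. The network is
\[
f(x)=\frac am\sum_{j=1}^{2m}\kappa_j\,\psi(w_j\cdot x),
\]
with $m$ fixed signs $\kappa_j$ of each kind. The initial weights $w_j(0)\sim\mathcal N(0,I_d)$ are independent, so preactivations start at unit scale. Put
\[
z_{ij}=w_j\cdot x_i,\qquad s_{ij}=\psi'(z_{ij}),\qquad u_i=y_if(x_i),\qquad q_i=e^{-u_i}.
\]
After a constant rescaling of time, gradient flow on the exponential loss $\sum_iq_i$ reads
\begin{equation}\label{eq:gf}
\dot w_j=\kappa_j\sum_i y_i\,q_i\,s_{ij}\,x_i .
\end{equation}
For ReLU, $s_{ij}(t)$ may be any measurable choice in $[0,1]$ when $z_{ij}=0$. The test error $\err(t)$ is the probability that $yf(x)\le0$ for a fresh example.
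\end{definition}

\paragraph{Standing assumptions.}
The function $\phi$ and the number $\theta$ are fixed, $n\to\infty$, and
\begin{equation}\label{eq:regime}
d\ge n^4,\qquad \log^2n\le m\le n^{10},\qquad 0<a\le d^{-1/2}.
\end{equation}
All estimates are uniform in $d,m,a,\lambda$ over the stated ranges. They hold simultaneously for all locally absolutely continuous solutions of \eqref{eq:gf} on $[0,\infty)$. ``With high probability'' means with probability $1-o(1)$ over the data and the initialization.

\paragraph{Notation.}
Constants $K$ and implied constants depend only on $\phi$ and $\theta$, and $\tO$ also hides powers of $\log n$. We set
\[
\ell=\log n,\qquad h=\ell^2/n,\qquad \delta=n\ell/\sqrt d\le h/\ell,
\]
\[
G_{ik}=x_i\cdot x_k,\qquad E_{ik}=\xi_i\cdot\xi_k-\mathbf 1_{i=k},\qquad Q_i=\int_0^tq_i,\qquad c_{ij}=\int_0^tq_is_{ij}.
\]
Thus $w_j=w_j(0)+\kappa_j\sum_iy_ic_{ij}x_i$. A pair $(i,j)$ is \emph{matched} if $y_i=\kappa_j$. The whitened initial preactivations are $\gamma_{\cdot j}=G^{-1/2}z_{\cdot j}(0)$. The $\gamma_{ij}$ are independent standard normal variables, independent of the data.

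\subsection{Concentration and Equations of Motion}

\begin{lemma}[Data and initialization]\label{lem:conc}
With high probability the following hold for all $i,j$ and all index sets $J$.
\begin{enumerate}
\item[(a)] $\|E\|=O(\sqrt{n/d})$ and $\|E_{JJ}\|=O(\sqrt{|J|\ell/d})$.
\item[(b)] $|\xi_i\cdot\mu_\pm|\le\ell\sqrt{\rho/d}$ and $\sum_k|G_{ik}-\mathbf 1_{i=k}|\le\delta$.
\item[(c)] $|\gamma_{ij}|\le\ell/2$, $\ |z_{ij}(0)-\gamma_{ij}|\le h$, $\ |w_j(0)|\le2\sqrt d$ and $|w_j(0)\cdot\mu_\pm|\le1$.
\item[(d)] Each sample lies in at least $m/K$ matched pairs with $z_{ij}(0)>\Lambda$. For ReLU we take $\Lambda=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. Take $t=\sqrt n$ for the full matrix, and $t=\sqrt{6k\ell}$ for each of the at most $n^k$ sets of size $k$. This gives (a). The case $|J|\le2$ gives $E_{ik}=O(\sqrt{\ell/d})$, and Gaussian tail bounds then give (b).

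Given the data, $z_{ij}(0)-\gamma_{ij}$ is a centered Gaussian with standard deviation at most $\|G^{1/2}-I\|\le\delta\le h/\ell$. So (c) follows by a union bound over $O(n^{11})$ indices. Part (d) follows from (c) and the Chernoff bound, since $m\ge\ell^2$.
\end{proof}

From now on, statements about trajectories are made on this event.

\begin{lemma}[Equations of motion]\label{lem:motion}
For all $t\ge0$ we have $e^{u_i}\asymp1+at$ and $e^{u_i}=1+O(a\ell+at)$. In particular, the training loss tends to zero. Almost everywhere in $t$,
\begin{equation}\label{eq:z}
\dot z_{ij}=\kappa_jy_i\,q_i\,\big(s_{ij}+O(\delta)\big),
\qquad\text{so that}\qquad
z_{ij}=z_{ij}(0)+\kappa_jy_ic_{ij}+O(\delta Q_i).
\end{equation}
Unmatched pairs satisfy $z_{ij}\le\ell$ at all times, and
\begin{equation}\label{eq:u}
u_i=\frac am\sum_{j:\,\kappa_j=y_i}(z_{ij})_++O(a\ell).
\end{equation}
\end{lemma}

\begin{proof}
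Suppose that all ratios $q_k/q_i$ are at most a constant $R$ up to some time. Since $\dot z_{ij}=\kappa_j\sum_kG_{ik}y_kq_ks_{kj}$, Lemma~\ref{lem:conc}(b) gives \eqref{eq:z} with error $O(R\delta)$. For large $n$, matched pairs that start above $\Lambda$ therefore stay there, with $s_{ij}\ge1/2$. By Lemma~\ref{lem:conc}(d),
\[
\frac{d}{dt}e^{u_i}=\frac am\sum_js_{ij}\big(s_{ij}+O(R\delta)\big)\in[a/K,\,Ka],
\]
where $K\ge2$ does not depend on $R$. The chain rule used here is valid for ReLU, because $\dot z=0$ almost everywhere on $\{z=0\}$.

Since $u_i(0)=O(a\ell)=o(1)$, we get $e^{u_i}/(1+at)\in[1/K,K]$. With $R=2K^2$, the ratio bound is thus never reached. An unmatched pair decreases whenever $z_{ij}\ge\Lambda$, so it stays below $\ell$. Together with Lemma~\ref{lem:sharp}, this gives \eqref{eq:u}.
\end{proof}

\section{Monotone Rectifiers: Recruitment and Generalization}\label{sec:mono}

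In this section we assume that
\begin{equation}\tag{M}\label{eq:M}
\psi'\ge0,\qquad \psi'\le1/d\ \text{ on }(-\infty,-1/d],\qquad |\psi'-1|\le1/d\ \text{ on }[1/d,\infty).
\end{equation}
ReLU satisfies \eqref{eq:M}. So does $\phi_\lambda$ for every nondecreasing $\phi\in\mathcal R$, once $\lambda\ge\lambda_0(\phi,d)$.

A matched pair is \emph{touched} from the first time at which $z_{ij}\ge-1/d$. It is \emph{active} when $z_{ij}>1/d$. By \eqref{eq:z}, an active pair stays active.

\subsection{The Field Acting on a Sample}

We use the clock $T=\frac{n\rho}{2a}\log(1+at)$, and primes on dynamical quantities denote $d/dT$. Lemma~\ref{lem:motion} gives $Q_i\asymp T\sqrt d/n$. Fix a neuron $j$, drop its index, and write $I=I_{\kappa_j}$. For $i\in I$ define
\[
\hat c_i=\frac{n\rho}2\int_0^tq_i\min(s_i,1),\qquad
\zeta=\frac2n\sum_{i\in I}v_i\hat c_i,\qquad
A=\frac2{n\rho}E_{II}.
\]
The quantity $\zeta$ measures the learned response of the neuron to $\mu_{\kappa_j}$. Lemma~\ref{lem:conc}(a) gives
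\begin{equation}\label{eq:A}
\|A\|=O(n^{-1/2}),\qquad \|A_{JJ}\|=O\big(\sqrt{|J|\ell}/n\big).
\end{equation}
In particular, each entry of $Ab$ is at most a constant times the root mean square of $b$.

\begin{lemma}[Field equation]\label{lem:field}
For $k\notin I$ we have $0\le c_k=O(\ell+\delta Q_k)$. For $i\in I$ we have
\begin{equation}\label{eq:field}
z_i=\gamma_i+c_i+v_i\zeta+(A\hat c)_i+O\big(h(1+T)\big).
\end{equation}
Here $c_i\ge0$ always, $c_i\le Q_i/d$ until $i$ is touched, and $\hat c_i=\frac{n\rho}2c_i+O((1+T)/d)$.
\end{lemma}

\begin{proof}
Below $-1$ we have $s_k\le\delta$, so \eqref{eq:z} gives $z_k\ge-\ell-O(\delta Q_k)$. The integrated form of \eqref{eq:z} then bounds $c_k$ for $k\notin I$. The two bounds on $c_i$ are immediate from \eqref{eq:M}.

A matched pair crosses the set $\{\psi'>1\}\cap[-1/d,1/d]$ only upward, at speed at least $q_i/2$. Hence $\int_0^tq_i(s_i-1)_+\le(4\Lambda+Q_i)/d$, which gives the formula for $\hat c_i$.

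Finally, $z_i=z_i(0)+\sum_{k\in I}G_{ik}c_k-\sum_{k\notin I}G_{ik}c_k$. The last sum is $O(\delta\ell(1+T))$. For $k\in I$,
\[
G_{ik}=\mathbf 1_{i=k}+\rho v_iv_k+E_{ik}+O(\ell\sqrt{\rho/d}),
\]
and these remainders contribute $O(\ell\sqrt\rho\,T)=O(\ell T/n)$ in total.
\end{proof}

\subsection{Good Neurons}

Define the initial pattern, its imbalance, and the noise drift that it generates:
\[
P=\{i\in I:\gamma_i>0\},\qquad \nu=\frac2n\sum_{i\in P}v_i,\qquad \omega=A\mathbf 1_P.
\]
Let $\varsigma$ be the sign of $\nu$, with $\varsigma=1$ in a tie. The \emph{target pattern} $\beta\in\{0,1\}^I$ has $\beta_i=1$ exactly when $i\in P$ or $v_i=\varsigma$. For $i\in P^c:=I\setminus P$ put
\[
D_i(T)=|\gamma_i|-T(\omega_i)_+ .
\]

\begin{definition}[Good neuron]
A neuron is \emph{good} if the following hold for all $T\le\ell^3$ and all $\tau\ge n^{-2/3}$.
\begin{enumerate}
\item[(G1)] $|\nu|\ge n^{-1/2}/\ell$; the set $P$ meets each of the two clusters in $n/8\pm n^{2/3}$ points; and $|\omega_i|\le\ell n^{-1/2}$ on $P^c$.
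\item[(G2)] $\#\{i\in I:|\gamma_i|\le\tau\}+\#\{i\in P^c:|D_i(T)|\le\tau\}\le Kn\tau$.
\item[(G3)] $\#\{i\in P^c:v_i=\varsigma,\ \omega_i\ge0,\ 0<D_i(T)\le\tau\}\ge n\min(\tau,1)/K$.
\item[(G4)] $\big|\sum_{i\in P^c:\,D_i(T)\le0}v_i\big|\le n^{1/3}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Most neurons are good]\label{lem:good}
For a suitable $K$, the following hold with high probability. All but $o(m)$ neurons are good. Each of the four values of $(\kappa_j,\varsigma_j)$ is taken by $(\frac12+o(1))m$ neurons. For every $i$,
\[
\frac1m\sum_{j:\,\kappa_j=y_i}\beta_{ij}=\frac34+o(1).
\]
\end{lemma}

\begin{proof}
By balance, $n\nu=\sum_{i\in I}v_i\operatorname{sgn}\gamma_i$ is a simple random walk with $n/2$ steps. The central limit theorem and Hoeffding's inequality give the first two parts of (G1).

For $i\in P^c$ we have $\omega_i=\frac2{n\rho}\,\xi_i\cdot\sum_{k\in P}\xi_k$. Given $P$, $v$ and $(\xi_k)_{k\in P}$, these are independent centered Gaussians, whose variance is $O(1/n)$ with high probability. This completes (G1). It also shows that, with high probability, at least $n/20$ indices in $P^c$ have $v_i=\varsigma$ and $\omega_i\ge0$.

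Given $P$ and the data, the $|\gamma_i|$ are independent. Their density is bounded above, and bounded below on $[0,2]$. Also $T|\omega_i|=o(1)$. For fixed $T$ and $\tau\le1$, the Chernoff bound therefore gives (G2) and (G3) with failure probability $\exp(-\Omega(n^{1/3}))$. It does so even with the intervals $[-2\tau,2\tau]$ and $[\tau/4,3\tau/4]$, respectively. A grid of mesh $1/n$ in $(T,\tau)$ makes both bounds uniform, and the case $\tau>1$ follows trivially.

The sets in (G4) are nested and independent of $v$. By (G1) and (G2) they have $O(\ell^4\sqrt n)$ elements. Hoeffding's inequality for sampling without replacement, with a union bound over at most $n$ sets, gives (G4). Each neuron is thus good with probability $1-o(1)$, and Markov's inequality gives the first claim.

Given $v$, the pairs $(\varsigma_j,\beta_{\cdot j})$ are independent over $j$. We have $\mathbb P(\varsigma_j=1)=\frac12+O(n^{-1/2})$ and $\mathbb P(\beta_{ij}=0)=\frac14+O(n^{-1/2})$. Hoeffding's inequality and $m\ge\ell^2$ finish the proof.
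\end{proof}

\subsection{Amplification of the Initial Imbalance}

The noise drift $\omega_i$ is typically larger than the imbalance $\nu$ by a factor of order $1/\theta$, so it cannot be treated as an error. However, it recruits equally from both clusters, by (G4). What must be controlled is the further noise created by the recruited samples.

\begin{proposition}[Recruitment]\label{prop:cascade}
For a good neuron, all but $n/\ell$ samples $i\in I$ satisfy the following. If $\beta_i=1$, then $i$ is active at $T=\ell^2$. If $\beta_i=0$, then $i$ is untouched at $T=\ell^3$.
\end{proposition}

\begin{proof}
By symmetry take $\varsigma=1$. We work on $T\le\ell^3$. There $at=\tO(1/n)$, because $a\le d^{-1/2}$. Hence Lemma~\ref{lem:motion} gives
\[
\hat c_i'=(1+at)\,q_i\min(s_i,1)=\min(s_i,1)+\tO(1/n).
\]
Let $\mathcal F(T)$ consist of the touched elements of $P^c$ and all $i\in I$ with $|\gamma_i|\le2h$. Any other sample is either untouched or active from the start. So $\hat c'=\mathbf 1_P+\Delta+\tO(1/n)$ entrywise, where $\Delta(T)$ is supported in $\mathcal F(T)$ and has entries in $[-1,1]$. With $e(T)=\int_0^TA\Delta$, equation \eqref{eq:field} becomes
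\begin{equation}\label{eq:field2}
z_i=\gamma_i+c_i+v_i\zeta+T\omega_i+e_i+\tO(1/n).
\end{equation}
Define
\[
\bar\zeta(T)=\max_{[0,T]}|\zeta|,\qquad r=\bar\zeta+\ell^4n^{-1/2},\qquad \tau=n^{-1/10}r,
\]
and the set of outliers $\mathcal O(T)=\{i:\max_{[0,T]}|e_i|>\tau(T)\}$. Note that $\bar\zeta\le2\ell^3$ and $\tau\ge n^{-3/5}$.

Suppose that $i\in P^c\setminus\mathcal O(T)$ is first touched at $T_0\le T$. Then $c_i(T_0)=\tO(1/n)$, so \eqref{eq:field2} gives
\begin{equation}\label{eq:touch}
|\gamma_i|\le v_i\zeta(T_0)+T_0\omega_i+2\tau(T).
\end{equation}

\smallskip\noindent\emph{Step 1: there are few outliers.}
We claim that $|\mathcal F(T)|\le n\ell r(T)$ and $|\mathcal O(T)|\le n^{1/4}$. Suppose the first bound holds at all earlier times, and put $k=n\ell r(T)\ge\sqrt n$. For $|J|\le k$, apply Minkowski's inequality, and then \eqref{eq:A} to $J\cup\mathcal F$:
\[
\Big(\sum_{i\in J}\max_{[0,T]}|e_i|^2\Big)^{1/2}
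\le\int_0^T|(A\Delta)_J|
=O\Big(T\,\frac{\sqrt{k\ell}}n\,\sqrt k\Big)=\tO(r).
\]
If $\mathcal O(T)$ contained a set $J$ of size $\lceil n^{1/4}\rceil$, the left side would exceed $n^{1/8}\tau=n^{1/40}r$. This is impossible for large $n$, so $|\mathcal O(T)|\le n^{1/4}$.

By \eqref{eq:touch} and (G1), every other element of $\mathcal F(T)$ has $|\gamma_i|\le2r$. So (G2) gives $|\mathcal F(T)|\le2Knr+n^{1/4}<n\ell r$. The set $\mathcal F$ is constant on a right neighborhood of each time, and $r$ is nondecreasing. The claim therefore propagates from $T=0$ to $T=\ell^3$.

\smallskip\noindent\emph{Step 2: the imbalance grows.}
Suppose that $\zeta\ge\bar\zeta-1/n$ on $[0,T]$, as is true for small $T$. Let $i\in P^c\setminus\mathcal O(T)$.
\begin{itemize}
\item If $v_i=-1$ and $D_i(T)>3\tau$, then $i$ is untouched, by \eqref{eq:touch}.
\item If $v_i=1$, $\omega_i\ge0$ and $D_i(T)\le\bar\zeta-3\tau$, then $i$ is active, by \eqref{eq:field2} and $c_i\ge0$.
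\end{itemize}
Put
\[
Y=\{i\in P^c:D_i\le0\},\qquad
Y_+=\{i\in P^c:v_i=1,\ \omega_i\ge0,\ 0<D_i\le\bar\zeta-3\tau\}.
\]
Elements of $Y$ have $\omega_i>0$. Discard the outliers, the samples with $|\gamma_i|\le2h$, and those in $P^c$ with $|D_i|\le3\tau$. By Step 1 and (G2), these number $O(n\tau)$. For every remaining $i$, the two observations and $0\le\hat c_i'\le1+\tO(1/n)$ give
\[
v_i\hat c_i'\ge v_i\mathbf 1_{P\cup Y\cup Y_+}(i)-\tO(1/n).
\]
By (G3), $|Y_+|\ge n(\min(\bar\zeta,1)-4\tau)/K$; this is trivial when $\bar\zeta<4\tau$. Summing over $i$ and using (G4), we obtain almost everywhere
\[
\zeta'\ge\nu+\frac2K\min(\bar\zeta,1)-O(\tau)\ge\frac\nu2+\frac1K\min(\bar\zeta,1).
\]
The last step uses $\tau=o(\min(\bar\zeta,1))+o(\nu)$, which follows from (G1). Thus $\zeta$ increases and equals $\bar\zeta$, so the supposition persists up to $T=\ell^3$.

\smallskip\noindent\emph{Step 3: conclusion.}
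The differential inequality shows that $\zeta$ reaches $1$ at a time $O(\ell)$, and that $\zeta(\ell^2)\ge\ell^2/(2K)$. By \eqref{eq:field2}, every non-outlier in $P^c$ with $v_i=1$ is active at $T=\ell^2$. So is every $i$ with $\gamma_i>2h$.

A non-outlier with $\beta_i=0$ that is touched by $T=\ell^3$ has $|\gamma_i|\le\ell^4n^{-1/2}+3\tau=\tO(n^{-1/10})$. By (G2), there are $\tO(n^{9/10})\le n/\ell$ exceptions in all.
\end{proof}

\subsection{Persistence and Test Error}

Put $\bar Q=\frac4{3a}\log(1+\frac34at)$ and $\bar T=\frac{n\rho}2\bar Q$. Then $\bar T\asymp T$.

\begin{proposition}[Persistence]\label{prop:persist}
On the event of Lemma~\ref{lem:good}, every good neuron satisfies $\varsigma\zeta=(\frac14+o(1))\bar T$, uniformly over all $T\ge\ell^3$.
\end{proposition}

\begin{proof}
Let $T^*\le\infty$ be the first time at which some good neuron has more than $2n/\ell$ touched samples with $\beta_i=0$. Proposition~\ref{prop:cascade} gives $T^*>\ell^3$.

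Call a matched pair \emph{regular} if its neuron is good and one of the following holds: $\beta_{ij}=1$ and the pair is active at $T=\ell^2$; or $\beta_{ij}=0$ and the pair is untouched before $T^*$. A good neuron has at most $3n/\ell$ irregular pairs, so there are $o(nm)$ in total. Hence all but $o(n)$ samples lie in only $o(m)$ irregular pairs.

Consider such a sample $i$ on $[0,T^*]$. At $T=\ell^2$ we have $aQ_i=o(1)$. By \eqref{eq:z}, its regular pairs therefore satisfy $a(z_{ij})_+=(\beta_{ij}+o(1))aQ_i+o(1)$. Its other pairs satisfy $(z_{ij})_+=O(\ell+Q_i)$. By \eqref{eq:u} and Lemma~\ref{lem:good},
\[
\dot Q_i=e^{-u_i}=\exp\big(-(\tfrac34+o(1))\,aQ_i+o(1)\big).
\]
The equation $\dot Q=b\,e^{-kaQ}$, $Q(0)=0$, has the solution $(ka)^{-1}\log(1+bkat)$. Comparison with it gives $Q_i=(1+o(1))\bar Q$, uniformly on $[0,T^*]$. The remaining samples have $Q_i\asymp\bar Q$.

Now fix a good neuron and let $\ell^3\le T\le T^*$. The initial interval $[0,\ell^2]$ contributes $o(T)$ to each $\hat c_i$. So $\hat c/\bar T-\beta$ has root mean square $o(1)$. By (G1) and \eqref{eq:A}, uniformly in $i$,
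\[
\varsigma\zeta=(\tfrac14+o(1))\bar T,\qquad (A\hat c)_i=\big((A\beta)_i+o(1)\big)\bar T .
\]
Since $|A\beta|=O(1)$, all but $O(1)$ indices have $(A\beta)_i\le1/8$. This set of exceptions does not depend on time.

Suppose that a non-exceptional $i$ with $\beta_i=0$ is first touched at some $T\in(\ell^3,T^*]$. It has $v_i=-\varsigma$ and $c_i=o(T)$. So \eqref{eq:field} gives $z_i\le-(\frac18-o(1))\bar T<-1$, a contradiction. At a finite $T^*$, each good neuron would thus have at most $n/\ell+O(1)$ touched samples with $\beta_i=0$. Hence $T^*=\infty$.
\end{proof}

\begin{theorem}[Monotone rectifiers learn XOR]\label{thm:learn}
Assume \eqref{eq:M}. For every fixed $\theta>0$, with high probability,
\[
\sup_{t:\ T(t)\ge\log^3n}\err(t)=o(1).
\]
\end{theorem}

\begin{proof}
Fix a test cluster $v\mu_y$ and a time with $T\ge\ell^3$. Lemmas~\ref{lem:conc} and~\ref{lem:field} give $w_j\cdot\mu_y=\zeta_j+o(T)$ when $\kappa_j=y$, and $w_j\cdot\mu_y=o(T)$ when $\kappa_j=-y$.

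There are $(\frac12+o(1))m$ good neurons with $(\kappa_j,\varsigma_j)=(y,v)$, and $\psi\ge-\Lambda$. Proposition~\ref{prop:persist} therefore gives $yf(v\mu_y)\ge(\frac18-o(1))a\bar T$. On the other hand, $|w_j|=O(\sqrt d+T\sqrt{d/n})$, so
\[
\E_\xi\big|f(v\mu_y+\xi)-f(v\mu_y)\big|\le2a\Lambda\max_j|w_j|/\sqrt d=o(a\bar T).
\]
Markov's inequality completes the proof.
\end{proof}

\section{Non-Monotone Rectifiers: Freezing and an Exact Plateau}\label{sec:dip}

In this section $\psi=\phi_\lambda$ has a \emph{barrier} at a point $z_*$ with $|z_*|\le K$. By this we mean that
\begin{equation}\tag{B}\label{eq:B}
\psi'(z_-)\le-h/K\ \text{ for some }z_-\in[z_*-h,z_*+h],\qquad \psi'\ge h/K\ \text{ on }[z_*+h,\infty).
\end{equation}
With $\Phi$ the standard normal distribution function, put
\[
p=\Phi(-z_*),\qquad B_{ij}=\mathbf 1\{y_i=\kappa_j,\ \gamma_{ij}>z_*\},\qquad L(t)=a^{-1}\log(1+at).
\]
We measure weight vectors by their effect on a fresh example $x$:
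\[
\|w\|_*^2=\E(w\cdot x)^2=|w|^2/d+\tfrac12(w\cdot\mu_+)^2+\tfrac12(w\cdot\mu_-)^2 .
\]

\subsection{The Initial Pattern Is Permanent}

\begin{proposition}[Freezing]\label{prop:freeze}
Assume \eqref{eq:B}. With high probability,
\[
\limsup_{t\to\infty}\ \frac1m\sum_j\Big\|\frac{p\,w_j(t)}{L(t)}-\sum_iB_{ij}x_i\Big\|_*=o\big(\sqrt{n/d}\big).
\]
\end{proposition}

\begin{proof}
Call a matched pair \emph{open} if $\gamma_{ij}>z_*+2h$, \emph{shut} if $\gamma_{ij}<z_*-2h$, and \emph{undecided} otherwise. Recall that $\delta=o(h)$ and that $Q_i\asymp L\to\infty$ as $t\to\infty$.

By \eqref{eq:z} and \eqref{eq:B}, an open pair has $\dot z_{ij}\ge q_ih/(2K)$ forever. Hence $z_{ij}\to\infty$ and $s_{ij}\to1$. A shut pair starts below $z_-$ and can never cross it, because $\dot z_{ij}<0$ there. So shut pairs, like unmatched pairs, are bounded above. Every pair also satisfies $z_{ij}\ge-M-O(\delta Q_i)$ with $M$ independent of $t$, because $|\psi'|\le\delta$ far enough to the left.

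Combining these facts with \eqref{eq:z}, we find that for all large $t$ and all pairs other than the undecided ones,
\[
c_{ij}/Q_i=B_{ij}+O(\delta),\qquad (z_{ij})_+/Q_i=B_{ij}+O(\delta).
\]
For undecided pairs both ratios are $O(1)$.

Let $k_i=\frac1m\sum_jB_{ij}$, and let $mU_i$ be the number of undecided pairs containing $i$. We have $\E\sum_iU_i=O(nh)$. So with high probability $\sum_iU_i=\tO(1)$, and also $\max_i|k_i-p|\le\ell^{-1/4}$ by Hoeffding's inequality. Comparing \eqref{eq:u} with $u_i=aL+O(1)$ gives $Q_i/L=1/k_i+O(\delta+U_i)$ for large $t$. Since $\|x_i\|_*=O(d^{-1/2})$ and $n\delta\le\ell$, it follows that
\[
\limsup_{t\to\infty}\frac1m\sum_j\Big\|\frac{w_j}L-\sum_i\frac{B_{ij}}{k_i}x_i\Big\|_*=\tO(d^{-1/2}).
\]

It remains to replace $k_i$ by $p$. Fix $j$. Put $b_i=B_{ij}(1/k_i-1/p)$ on the event $\max_i|k_i-p|\le\ell^{-1/4}$, and $b=0$ otherwise. This vector is supported on one class, is independent of the data, and has $|b|^2=o(n)$. Balanced random signs satisfy $\E_v(\sum_iv_ib_i)^2\le2|b|^2$. Moreover $\|\mu_\pm\|_*^2=O(1/d)$ and $\E_\xi\|\sum_ib_i\xi_i\|_*^2=O(|b|^2/d)$. Hence $\E\|\sum_ib_ix_i\|_*^2=o(n/d)$. Average over $j$ and apply Markov's inequality.
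\end{proof}

\subsection{The Limiting Test Error}

\begin{definition}[Plateau]
For independent standard normal variables $N,S,S'$ and $p\in(0,1)$, set
\[
H_p(s,V)=\E\big(ps+\sqrt{p(1-p)V}\,N\big)_+,\qquad
\mathcal E(\theta,p)=\mathbb P\big(H_p(S,1+\theta^2)<H_p(S',1)\big).
\]
\end{definition}

For $V>0$, the function $H_p(\cdot,V)$ is a continuous increasing bijection from $\mathbb R$ onto $(0,\infty)$. Ties therefore have probability zero, and $\mathcal E$ is continuous and strictly positive. By symmetry, $\mathcal E(0,p)=\frac12$.

\begin{theorem}[Exact plateau]\label{thm:plateau}
Assume \eqref{eq:B}. With high probability,
\[
\limsup_{t\to\infty}\big|\err(t)-\mathcal E(\theta,p)\big|=o(1).
\]
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $p$ converges in $(0,1)$. For a fresh example $(x,y)$ put
\[
\chi_i=\sqrt{2d/n}\;x_i\cdot x,\qquad S_\pm=\sum_{i\in I_\pm}\chi_i,\qquad
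\hat f(x)=\frac1m\sum_j\kappa_j\Big(\sum_iB_{ij}\chi_i\Big)_+ .
\]
By Proposition~\ref{prop:freeze} and the bound $|\psi(z)-z_+|\le\Lambda$, with high probability
\begin{equation}\label{eq:L1}
\limsup_{t\to\infty}\ \E_x\Big|\frac{p\sqrt{2d/n}}{aL}\,f(x)-\hat f(x)\Big|=o(1).
\end{equation}

Condition on $x=v\mu_y+\xi$ and on the signs $v_i$. The variables $\sqrt d\,x_i\cdot x$ are then independent Gaussians. Their variance is $|x|^2=1+o_{\mathbb P}(1)$, and their means are $v_iv\,\theta\,\mathbf 1_{y_i=y}+O_{\mathbb P}(\sqrt\rho)$. Hence, in probability,
\[
\sum_{i\in I_y}\chi_i^2\to1+\theta^2,\qquad \sum_{i\in I_{-y}}\chi_i^2\to1,\qquad \max_i|\chi_i|\to0 .
\]

Next condition on all the data and on $x$. The sums $\sum_iB_{ij}\chi_i$ with $\kappa_j=\pm1$ are independent and identically distributed, with mean $pS_\pm$ and variance $p(1-p)\sum_{I_\pm}\chi_i^2$. After centering they are asymptotically normal, by Lindeberg's theorem. Their variances are bounded, so the convergence holds uniformly over $1$-Lipschitz test functions. Chebyshev's inequality for the average over $j$ now gives
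\begin{equation}\label{eq:clt}
y\hat f(x)=H_p(S_y,1+\theta^2)-H_p(S_{-y},1)+o_{\mathbb P}(1).
\end{equation}
By Markov's inequality, with high probability the remainder is also small in conditional probability given the training set and the initialization.

Finally, balance gives $S_\pm=\sqrt{2d/n}\;x\cdot\sum_{I_\pm}\xi_i$. Given the training set and $(y,v)$, this pair is Gaussian. Its mean is $O_{\mathbb P}(\sqrt\rho)$, and its covariance tends to the identity by Lemma~\ref{lem:conc}(a). So the conditional law of $y\hat f(x)$ converges to that of $H_p(S,1+\theta^2)-H_p(S',1)$. This law has no atom at zero, and \eqref{eq:L1} transfers the conclusion to $f$.
\end{proof}

\begin{remark}[Why more data does not help]
A frozen neuron sums a random subset of its class. Its response to the signal and its response to test noise are then both of order $\sqrt{n/d}$. After recruitment, on the same scale, the response to the signal is of order $n/\sqrt d$.
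\end{remark}

\section{Classification of Common Activations}\label{sec:class}

\subsection{The Sharp Limit}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\phi\in\mathcal R$ and $\theta>0$, and train with $\phi_\lambda$ under \eqref{eq:regime}. With high probability the training loss tends to zero, and the following hold.
\begin{enumerate}
\item[(i)] If $\phi$ is nondecreasing and $\lambda\ge\lambda_0(\phi,d)$, then $\limsup_{t\to\infty}\err(t)=o(1)$. The same holds for ReLU.
\item[(ii)] If $\phi$ is not nondecreasing and $\lambda\ge n$, then $\limsup_{t\to\infty}|\err(t)-\mathcal E(\theta,\frac12)|=o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The loss tends to zero by Lemma~\ref{lem:motion}, and (i) is Theorem~\ref{thm:learn}. For (ii), choose $z_1$ with $\phi'(z_1)<0$. For large $n$, both $|z_1|/\lambda$ and $\Lambda/\lambda$ are below $h$. So \eqref{eq:B} holds with $z_*=0$ and $z_-=z_1/\lambda$, and Theorem~\ref{thm:plateau} applies.
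\end{proof}

\begin{corollary}[Threshold in slope variation]\label{cor:tv}
Every $\phi\in\mathcal R$ with $\TV(\phi')=1$ falls under case (i). For every $\varepsilon\in(0,1)$, some $\phi\in\mathcal R$ with $\TV(\phi')\le1+\varepsilon$ falls under case (ii). The full plateau therefore occurs for activations whose nine signature coordinates, at any fixed $\sigma$, are arbitrarily close to those of ReLU.
\end{corollary}

\begin{proof}
A function that passes from $0$ to $1$ with total variation $1$ is nondecreasing. Hence $\TV(\phi')=1$ forces $\phi'\ge0$.

For the second claim, let $\phi_0(z)$ equal $(z+1)^2/4$ on $[-1,1]$ and $z_+$ elsewhere. Take $\phi=(1-\varepsilon)\phi_0+\varepsilon\,\mathrm{GELU}$. Its derivative is negative far to the left. Since $\TV(\mathrm{GELU}')=4\,\mathrm{GELU}'(\sqrt2)-3<2$, we have $\TV(\phi')\le1+\varepsilon$. Lemma~\ref{lem:sharp} handles the other eight coordinates.
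\end{proof}

\subsection{GELU, Swish, Mish and TeLU}

These four activations belong to $\mathcal R$ \cite[Section~4]{mali}. They need no sharpening to fail.

\begin{theorem}[Standard smooth rectifiers]\label{thm:standard}
For each of the four activations, $\phi'$ has a unique zero $z_0<0$. Uniformly over all $\lambda\ge1$, with high probability,
\[
\limsup_{t\to\infty}\Big|\err(t)-\mathcal E\big(\theta,\Phi(|z_0|/\lambda)\big)\Big|=o(1).
\]
\end{theorem}

\begin{proof}
Each activation has the form $\phi(z)=z\,\Gamma(z)$, with $\Gamma>0$, $\Gamma'>0$ and $\log\Gamma$ concave. For the normal and logistic distribution functions this is classical. For TeLU, $(\log\tanh e^z)'=2e^z/\sinh(2e^z)$ is positive and decreasing. For Mish, compose this increasing concave function with $\log\log(1+e^z)$, which is concave.

Now $\phi'=\Gamma\cdot(1+z(\log\Gamma)')$. The second factor is positive for $z\ge0$ and has a strictly positive derivative for $z<0$. It vanishes somewhere, since $\phi(-\infty)=\phi(0)=0$. So $\phi'$ has a unique zero $z_0$, and $\phi''(z_0)>0$.

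It follows that $\phi'(z_0-h)\le-h/K$ and that $\phi'\ge h/K$ on $[z_0+h,\infty)$. This gives \eqref{eq:B} with $z_*=z_0/\lambda$ and $z_-=(z_0-h)/\lambda$. Apply Theorem~\ref{thm:plateau}.
\end{proof}

\begin{corollary}[Sample-size separation]\label{cor:samples}
For every $\varepsilon>0$ there are $\theta>0$ and $n_0$, both independent of $d$, with the following property. Let $n_0\le n\le d^{1/4}$, and let $m,a$ satisfy \eqref{eq:regime}. With probability at least $1-\varepsilon$, from the same data and the same initial weights,
\[
\limsup_{t\to\infty}\err_{\mathrm{ReLU}}(t)\le\varepsilon,\qquad
\liminf_{t\to\infty}\err_{\phi}(t)\ge\tfrac12-\varepsilon
\]
for each $\phi\in\{\mathrm{GELU},\mathrm{Swish},\mathrm{Mish},\mathrm{TeLU}\}$.
\end{corollary}

\begin{proof}
Choose $\theta$ so small that the four plateaus at $\lambda=1$ exceed $\frac12-\frac\varepsilon2$. Then apply Theorems~\ref{thm:learn} and~\ref{thm:standard}, which are uniform in $d$.
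\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Activation & $\TV(\phi')$ & Sharpness & Limiting test error\\
\midrule
ReLU & $1$ & not applicable & $0$\\
Softplus & $1$ & $\lambda\ge d\log d$ & $0$\\
GELU, Swish, Mish, TeLU & $>1$ & $\lambda\ge1$ & $\mathcal E(\theta,\Phi(|z_0|/\lambda))$\\
Any non-monotone $\phi\in\mathcal R$ & $>1$ & $\lambda\ge n$ & $\mathcal E(\theta,\frac12)$\\
\bottomrule
\end{tabular}
\caption{Test error on the XOR mixture as $t\to\infty$ and then $n\to\infty$. The training loss tends to zero in every row.}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Learning XOR clusters.}
The closest positive result is that of Xu, Wang, Frei, Vardi and Hu \cite{xu}. They prove benign overfitting and grokking for two-layer ReLU networks on this mixture, with label noise and discrete steps. The idea that a neuron's initial imbalance selects its cluster appears there. In our normalization, their assumptions require $\theta$ to grow polynomially with $n$, so the signal dominates each inner product within a class. Theorem~\ref{thm:learn} treats noiseless labels at any fixed $\theta>0$, and holds for all later times. Meng, Zou and Cao \cite{meng} analyze a convolutional XOR model in which signal and noise occupy separate patches. Refinetti et al.\ \cite{refinetti} use XOR mixtures to separate networks from kernel methods. Our separation is between two activations under a single training procedure.

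\paragraph{Training on nearly orthogonal data.}
The loss-ratio argument of Lemma~\ref{lem:motion} follows Chatterji and Long \cite{cl} and Frei, Chatterji and Bartlett \cite{fcb}. Kou, Chen and Gu \cite{kou} use the fact that active matched pairs stay active. For exactly orthogonal inputs, inactive ReLU pairs never move \cite{boursier}. Proposition~\ref{prop:cascade} shows that very weak correlations nevertheless reorganize the pattern, and Proposition~\ref{prop:freeze} shows that a dip prevents this.

\paragraph{Smooth rectifiers.}
Several results extend guarantees for ReLU to GELU and Swish. They include single-neuron learning \cite{wu} and global convergence of wide shallow models \cite{petit}. Cai et al.\ \cite{cai} prove margin improvement and directional convergence for nearly homogeneous networks. They also reduce the implicit bias to that of the homogenized network, provided the rescaled gradients converge uniformly. The slopes $\phi'(\lambda z)$ do not converge uniformly near $z=0$, which is where the barrier lies. We know of no earlier proof that sharpened GELU and ReLU have different limiting test errors.

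\paragraph{Regularization of discontinuous flows.}
Novaes and Jeffrey \cite{nj} relate non-monotone smoothings of a switch to sliding motions that are absent from Filippov's theory. Our barrier is an instance of this phenomenon. What is new here is its statistical effect from random initialization, together with the matching analysis of the unsmoothed flow.

\section{Discussion and Conclusion}\label{sec:conclusion}

Slope variation that vanishes in the uniform limit can control generalization. On the XOR mixture, sharp smooth rectifiers fall into exactly two classes, according to whether they are monotone, and each class has a single limiting test error.

\paragraph{Design principles.}
\begin{enumerate}
\item \textbf{Surrogates for ReLU:} A smoothing intended to reproduce ReLU training should be monotone. Uniform closeness is not sufficient.
\item \textbf{Reading the signature:} Nearby signatures need not give nearby test errors. The equality $\TV(\phi')=\alpha_+-\alpha_-$ carries information that no approximate version of it does.
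\end{enumerate}

\paragraph{Limitations.}
The results concern gradient flow with the exponential loss, a fixed small output layer, balanced clusters, and $d\ge n^4$. They are asymptotic, and we have not optimized the exponents. The plateau describes the limit $t\to\infty$. For smooth monotone activations we require large $\lambda$, and we make no claim about standard softplus. Since the separation is proved on one family of tasks, it does not rank activations in general.

\paragraph{Future research directions.}
\begin{enumerate}
\item \textbf{The end of the plateau:} Find the sample size at which GELU begins to learn this task.
\item \textbf{Crossing the barrier:} Determine how large a step size, or how much gradient noise, restores recruitment.
\item \textbf{Further trained layers:} Decide whether the dichotomy survives when the output weights are also trained.
\end{enumerate}

\begin{thebibliography}{99}
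\bibitem{gelu} D. Hendrycks and K. Gimpel, ``Gaussian error linear units (GELUs),'' arXiv:1606.08415, 2016.
\bibitem{swish} P. Ramachandran, B. Zoph, and Q. V. Le, ``Searching for activation functions,'' arXiv:1710.05941, 2017.
\bibitem{mish} D. Misra, ``Mish: A self regularized non-monotonic activation function,'' arXiv:1908.08681, 2019.
\bibitem{telu} A. Fernandez and A. Mali, ``TeLU activation function for fast and stable deep learning,'' arXiv:2412.20269, 2024.
\bibitem{mali} A. Mali, L. Hall, J. Williams, and G. Richards, ``Integral signatures of activation functions: A 9-dimensional taxonomy and stability theory for deep learning,'' arXiv:2510.08456, 2025.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{xu} Z. Xu, Y. Wang, S. Frei, G. Vardi, and W. Hu, ``Benign overfitting and grokking in ReLU networks for XOR cluster data,'' ICLR, 2024.
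\bibitem{meng} X. Meng, D. Zou, and Y. Cao, ``Benign overfitting in two-layer ReLU convolutional neural networks for XOR data,'' ICML, 2024.
\bibitem{refinetti} M. Refinetti, S. Goldt, F. Krzakala, and L. Zdeborov\'a, ``Classifying high-dimensional Gaussian mixtures: Where kernel methods fail and neural networks succeed,'' ICML, 2021.
\bibitem{cl} N. S. Chatterji and P. M. Long, ``Finite-sample analysis of interpolating linear classifiers in the overparameterized regime,'' \emph{JMLR}, vol.~22, 2021.
\bibitem{fcb} S. Frei, N. S. Chatterji, and P. L. Bartlett, ``Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data,'' COLT, 2022.
\bibitem{kou} Y. Kou, Z. Chen, and Q. Gu, ``Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data,'' arXiv:2310.18935, 2023.
\bibitem{boursier} E. Boursier, L. Pillaud-Vivien, and N. Flammarion, ``Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs,'' arXiv:2206.00939, 2022.
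\bibitem{wu} L. Wu, ``Learning a single neuron for non-monotonic activation functions,'' arXiv:2202.08064, 2022.
\bibitem{petit} R. Petit, C. Poon, and G. Peyr\'e, ``On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities,'' arXiv:2605.10775, 2026.
\bibitem{cai} Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett, ``Implicit bias of gradient descent for non-homogeneous deep networks,'' ICML, 2025; arXiv:2502.16075.
\bibitem{nj} D. D. Novaes and M. R. Jeffrey, ``Regularization of hidden dynamics in piecewise smooth flows,'' arXiv:1412.2099, 2014.
\end{thebibliography}

\end{document}
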